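\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\pnu{p_{\mathrm{n}}}
\def\pde{p_{\mathrm{d}}}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\rank{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-free power and minimax separation in every $f$-divergence
for the homogeneity test under density-ratio models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density-ratio model leaves the underlying distribution unspecified, but the power theory of
its homogeneity tests requires that distribution to be regular. We remove this requirement.
For every $d$-dimensional feature map and two samples of any size $m$, we construct a
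polynomial-time test that attains the classical non-central chi-square power, up to any
prescribed error, once a part of the alternative of total variation $O(d/m)$ is disregarded.
No moments of the features and no bound on the ratio are needed, and the order $d/m$ cannot be
reduced. We then determine the minimax separation for every $f$-divergence, up to constants
that do not depend on $f$. One test, built on the triangular discrimination, attains all these
rates. For total variation the rate is $d/m+d^{1/4}/\sqrt m$, and we find its exact constant
when $d\to\infty$ and $m\gg d^{3/2}$.
\end{abstract}

\section{Introduction}
We consider testing $H_0:\pnu=\pde$ from two independent samples of size $m$, when all that is
known about the two densities is a model for their ratio $r=\pnu/\pde$. The standard example is
\begin{align}
 r(x)=\exp\{\theta^T\phi(x)\},\qquad \theta\in\Real^d,\quad \phi_1\equiv1,
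 \label{eqn:exp}
\end{align}
with $\pde$ arbitrary. Qin \cite{qin} studied efficient estimation in this model. Homogeneity
tests were developed by Fokianos et al.~\cite{fokianos}, Keziou and Leoni-Aubin \cite{keziou},
and Cai et al.~\cite{cai}.

Kanamori, Suzuki and Sugiyama \cite{kss} based their tests on estimates of the $f$-divergence
\[
 D_f(\pde,\pnu)=\int\pde(x)f(r(x))\,dx .
\]
They proved that, under local alternatives, every smooth $f$ gives the same limiting power, that
of a non-central chi-square variable with $d-1$ degrees of freedom. Their tests nevertheless
behaved differently in simulations with heavy tails, and they left the choice of $f$ as an open
problem. The limit theory fixes $d$ and $\pde$ and uses moments of $\phi$. The sample size at
which it applies therefore depends on the very distribution that the model leaves free. It does
not tell us how large a divergence can be detected with $m$ observations, or by which test.

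Several later works bear on this question. In the equivalent logistic model, minimax testing has
been studied for Gaussian or otherwise structured designs \cite{mukherjee,ma}. Kong and Valiant
\cite{kong} showed that order $\sqrt d$ observations detect a signal of constant strength under
an isotropic Gaussian design, and that order $d$ are needed in linear regression with
unrestricted covariance. Chan et al.~\cite{chan} found the minimax rate in total variation for
the saturated model on $d$ points. For arbitrary designs, Chardon et al.~\cite{chardon} proved
that the worst-case logistic log-likelihood ratio has order $d\log(em/d)$ when $d\geq3$. They
also showed that its chi-square approximation needs $m\gg d^{3/2}$ even for Gaussian designs.
To our knowledge, the guarantees available for arbitrary $\pde$ and $\phi$ are those of
estimation, such as the separation $\sqrt{d/m}$ in total variation given by
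Vapnik--Chervonenkis (VC) theory.

We have two main results. Theorem~\ref{thm:main} shows that the power function found in
\cite{kss} can be attained uniformly in $m$, $d$, $\phi$ and $\pde$. The only price is a part of
the alternative of total variation $O(d/m)$, and no test avoids this price.
Theorem~\ref{thm:allf} settles the choice of $f$ in the minimax sense. It gives the smallest
detectable value of $D_f$ for every convex $f$. In particular, for $m\geq d$:
\begin{center}
\begin{tabular}{ll}
 divergence & order of the minimax separation\\ \hline
 total variation & $d/m+d^{1/4}/\sqrt m$\\
 mutual information, squared Hellinger distance & $d/m$\\
 Kullback--Leibler, Pearson & $\infty$
\end{tabular}
\end{center}
A single test attains the rate for all $f$. It combines $O(\log d)$ estimates of the triangular
discrimination with a score statistic. The main difficulty is that $\theta^T\phi$ may have values
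of arbitrarily different magnitudes, so that no quadratic expansion of the likelihood is
available.

Section~\ref{sec:model} describes the model and the notation. Section~\ref{sec:est} studies the
divergence estimator, and Section~\ref{sec:test} gives the test and its power function. Lower
bounds and minimax separations are in Section~\ref{sec:opt}, and Section~\ref{sec:concl}
concludes. The longer proofs are in three appendices.

\section{Density-ratio model}
\label{sec:model}
Let $\phi:\mathcal X\to\Real^d$ be measurable, with $d\geq2$ and $\phi_1\equiv1$. Densities are
taken with respect to any dominating measure. Put
\[
 p=\frac{\pnu+\pde}{2},\qquad u=\frac{\pnu-\pde}{\pnu+\pde}=\frac{r-1}{r+1}\in[-1,1].
\]
Expectations of functions of $x$ are under $p$. Thus $\E u=0$, the total variation distance is
$\E|u|$, and $\E u^2$ is the \emph{triangular discrimination}, that is, $D_f$ for
$f(r)=(r-1)^2/(2r+2)$. The following is our only condition on the alternative.

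\begin{assumption}
\label{ass}
 For some $\theta\in\Real^d$, the inequalities $1-1/r(x)\leq\theta^T\phi(x)\leq r(x)-1$ hold for
 $p$-almost all $x$. The values $r=0$ and $r=\infty$ are allowed.
\end{assumption}

\begin{remark}
 Since $(r^\nu-1)/\nu$ is non-decreasing in $\nu$, Assumption~\ref{ass} covers the exponential
 model \eqref{eqn:exp}, the linear model, and the power models $r=(1+\nu\theta^T\phi)^{1/\nu}$
 with $|\nu|\leq1$. The test does not need to know which of them holds.
\end{remark}

With $v=\theta^T\phi/2$, Assumption~\ref{ass} is equivalent to
\begin{align}
 |u-v|\leq uv. \label{eqn:uv}
\end{align}
In particular $u$ and $v$ have the same sign, and
\begin{align}
 |u|\leq2|v|,\qquad (1-|u|)|v|\leq|u|,\qquad \min\{|v|,1\}\leq2|u|. \label{eqn:uv2}
\end{align}

We turn the two samples into one labelled sample. Let $n=\lfloor2m-m^{2/3}\rfloor$ and draw
independent fair signs $y_1,\ldots,y_n$. Let $x_i$ be the next unused observation from $\pnu$ if
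$y_i=1$, and from $\pde$ otherwise. If a sample runs out, we accept $H_0$. By Chebyshev's
inequality this has probability at most $2m^{-1/3}$. At this cost in power, and at no cost in
level, we may treat the pairs $(x_i,y_i)$ as i.i.d., with $x_i\sim p$ and
$\E[y_i\,|\,x_i]=u_i:=u(x_i)$.

For $s>0$, let $b_s$ be the smallest $b\geq0$ with $\E(|u|-b)_+\leq s$. We define the
\emph{trimmed triangular discrimination} by
\[
 \Delta_s=\E\min\{|u|,b_s\}^2 .
\]
It is what remains of $\E u^2$ after total variation $s$ is cut from the largest values of $|u|$.
We write $\chi^2_k(\lambda)$ for a non-central chi-square variable, $Q_k$ for the
$(1-\alpha)$-quantile of $\chi^2_k=\chi^2_k(0)$, and
\[
 \pi_k(\lambda)=\Pr\{\chi^2_k(\lambda)>Q_k\}
\]
for the classical power function. The standard normal distribution function is $\Phi$, and
$z_\alpha=\Phi^{-1}(1-\alpha)$. The norm $\|\cdot\|$ is Euclidean. Products and scalar functions
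of vectors act coordinatewise. Unless stated otherwise, $C$ denotes an absolute constant that may
change from line to line.

\section{Estimation of the triangular discrimination}
\label{sec:est}
In this section the points $x_i$, $i\in I$, are fixed, and the labels $y_i=\pm1$ are independent
with means $u_i$. For weights $\omega\in[0,1]^I$, let
\[
 U=\big\{(\omega_i\,\theta^T\phi(x_i))_{i\in I}:\theta\in\Real^d\big\},
\]
and let $P$ be the orthogonal projection onto $U$. The \emph{leverages} $h_i=P_{ii}$ satisfy
$\sum_ih_i=\dim U\leq d$, and $w_i^2\leq h_i\|w\|^2$ for $w\in U$.

Cohen et al.~\cite[Lemma 1]{cohen} showed that all leverages can be made small by changing few
weights. Their weights are the limit of an infinite iteration. We use a variant that terminates.

\begin{lemma}
\label{lem:weights}
 For $0<\delta<1$ there are weights, at most $4d/\delta$ of them different from $1$, such that
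 $\max_ih_i\leq\delta$. For rational data they can be computed in time polynomial in the input
 length and $1/\delta$.
\end{lemma}
\begin{proof}
 Let $k=4/\delta$, and let $\rank S$ be the rank of $\{\phi(x_i):i\in S\}$. Choose $S\subset I$
 minimizing the submodular function $k\rank S-|S|$, which takes polynomial time \cite{gls}, and
 put $d'=\rank S$. Comparison with $I$ and with $S\setminus A$ gives
 \begin{align}
  |I\setminus S|\leq k(d-d'),\qquad d'-\rank(S\setminus A)\leq|A|/k\quad(A\subset S).
  \label{eqn:rank}
 \end{align}
 Set $\omega_i=0$ outside $S$ and $\omega_i=1$ on $S$. If $d'=0$ we are done. Otherwise keep $d'$
 coordinates of $\phi$ that are linearly independent on $S$. Call the resulting vectors $z_i$,
 and let $M=\sum_i\omega_i^2z_iz_i^T$.

 While some $h_i$ exceeds $\delta$, halve $\omega_i$. This multiplies $\det M$ by
 $1-3h_i/4\leq e^{-3\delta/4}$, replaces $h_i$ by $h_i/(4-3h_i)\geq\delta/4$, and decreases no
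 other leverage. Every modified index thus keeps leverage at least $\delta/4$, so there are at
 most $kd'$ of them. With \eqref{eqn:rank}, at most $kd$ weights differ from $1$.

 Suppose that $N$ steps have been made, $N_i$ of them at index $i$. Select a basis $B\subset S$
 greedily in increasing order of $N_i$. By \eqref{eqn:rank}, at most $\#\{i:N_i\geq j\}/k$ of its
 elements have $N_i\geq j$. Hence $\sum_{i\in B}N_i\leq N/k$, and
 $\det M\geq4^{-\delta N/4}\det(z_B)^2$. If $M_0$ is the initial matrix, it follows that
 $N\leq3\delta^{-1}\log\{\det M_0/\det(z_B)^2\}$. The logarithm is polynomial in the input length.
\end{proof}

Let $\ell(w)=\max_{|a|\leq1}(2aw-a^2)$ be Huber's function. The conjugate representation
\cite{keziou,nguyen} of the triangular discrimination is
$\E u^2=\sup_w\E[2yw(x)-\ell(w(x))]$. Its unnormalized empirical version over $U$ is
\begin{align}
 G=\sup_{w\in U}\sum_{i\in I}\{2y_iw_i-\ell(w_i)\}
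 =\min\Big\{\|\widehat u\|^2:\ \widehat u\in[-1,1]^I,\
 \sum_{i\in I}\omega_i(y_i-\widehat u_i)\phi(x_i)=0\Big\},
 \label{eqn:G}
\end{align}
where the second equality is the minimax theorem. Thus $G$ is also a plug-in estimate at a
moment-matching fit, as in \cite{kss}. It is the value of a convex quadratic program and can be
computed in polynomial time \cite{kozlov}. We shall write $G=\sup_{w\in U}\sum_i\gamma(y_iw_i)$,
where
\[
 \gamma(s)=\gamma_0(s)+(|s|-1)_+^2,\qquad \gamma_0(s)=2s-s^2 .
\]
The function $\gamma$ is concave, non-decreasing, $4$-Lipschitz and at most $1$. Replacing
$\gamma$ by $\gamma_0$ gives the score statistic $\|Py\|^2$, so $G\geq\|Py\|^2$. Under the null
hypothesis the difference is small.

\begin{theorem}
\label{thm:null}
 There are absolute constants $c_0,C_0>0$ with the following property. If $u=0$,
 $\max_ih_i\leq\delta\leq c_0$ and $\tau\geq C_0d\delta^{4/3}$, then
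 \[
  \Pr\{G>\|Py\|^2+\tau\}\leq C_0\big(e^{-c_0\tau}+d\delta^2/\tau\big).
 \]
\end{theorem}

The proof is in Appendix 1. It is essential below that $\delta$ may be a constant independent of
$d$ and $|I|$, and that the exponent $4/3$ exceeds $1$. Under the alternative, the monotonicity of
$\gamma$ prevents very large values of $v$ from masking the signal.

\begin{theorem}
\label{thm:alt}
 Let $u_i$ and $v_i=\theta^T\phi(x_i)/2$ satisfy \eqref{eqn:uv}. Suppose that $0<a\leq1/2$,
 $\max_ih_i\leq a/256$, and $0<t:=\|u\|^2\leq16\sum_{i:\,\omega_i=1}u_i^2$. Then
 \[
  \Pr\{G<\dim U+at/64\}\leq16a+C(d+t)/(at)^2 .
 \]
\end{theorem}
\begin{proof}
 Put $\xi=y-u$, $w=a\omega v\in U$, $\bar w_i=\operatorname{sign}(u_i)\min\{|w_i|,|u_i|\}$ and
 $A=\ip u{\bar w}$. Then $\|\bar w\|^2\leq A\leq t$, and $A\geq at/32$ by \eqref{eqn:uv2}.
 Evaluate the supremum defining $G$ at $P\xi+w$. Replacing $w_i$ by $\bar w_i$ does not increase
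 the $i$th term if $y_iu_i\geq0$, and increases it by at most $4|w_i-\bar w_i|$ otherwise. With
 $\Lambda=4\sum_i|w_i-\bar w_i|\one\{y_iu_i<0\}$, the inequality $\gamma\geq\gamma_0$ gives
 \begin{align*}
  G&\geq2\ip y{P\xi+\bar w}-\|P\xi+\bar w\|^2-\Lambda\\
   &\geq\|P\xi\|^2+2\ip\xi{Pu+\bar w-P\bar w}+A-\Lambda .
 \end{align*}
 If $w_i\neq\bar w_i$, then $\bar w_i=u_i$ and $a|v_i|>|u_i|$, so $|u_i|>1/2$ by \eqref{eqn:uv2}.
 Such an index contributes at most $2(1-|u_i|)a|v_i|\leq4au_i^2$ to $\E\Lambda$. Hence
 $\E\Lambda\leq4aA$ and $\Pr\{\Lambda>A/4\}\leq16a$.

 Next, $\E\|P\xi\|^2=\dim U-\sum_ih_iu_i^2\geq\dim U-A/8$. Both $\xi_i$ and $\xi_i^2$ have variance
 at most $1$, so
 \begin{align}
  \operatorname{Var}\|P\xi\|^2\leq2\sum_{i,j}P_{ij}^2\leq2d. \label{eqn:var}
 \end{align}
 The linear term is centred and has variance at most $8t$. By Chebyshev's inequality, the sum of
 these two terms falls $A/8$ below its mean with probability at most $C(d+t)/A^2$. Outside the
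 two exceptional events, $G\geq\dim U+A/2$.
\end{proof}

\section{Homogeneity test and its power function}
\label{sec:test}
The test has positive rational parameters $\delta_0,K,\zeta,\eps$. Let $L$ be the largest integer
with $16^L\leq\sqrt d$, and set
\[
 \delta_j=\delta_0\,8^{-j},\qquad\tau_j=Kd\,16^{-j}\quad(0\leq j\leq L),\qquad
 \delta_{L+1}=\zeta/\lceil\sqrt d\,\rceil .
\]
\begin{description}
 \item[Step 1.] Let $I_0=\{1,\ldots,n\}$. For $j=0,\ldots,L+1$, apply Lemma~\ref{lem:weights} to
  $I_j$ and $\delta_j$. Let $U_j$ be the resulting space and $I_{j+1}$ the set of indices with
  weight $1$. This step does not use the labels.
 \item[Step 2.] Let $G_j$ be the statistic \eqref{eqn:G} for $U_j$. Reject if
  $G_j>\dim U_j+2\tau_j$ for some $j\leq L$.
 \item[Step 3.] Let $\omega$ be the last weight vector. It lies in $U_{L+1}$ because
  $\phi_1\equiv1$. Let $P^0$ be the orthogonal projection onto $\{w\in U_{L+1}:\ip w\omega=0\}$.
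  Draw an independent chi-square variable $W$ with $d-1-\rank P^0$ degrees of freedom. Reject if
  $\|P^0y\|^2+W>Q_{d-1}+\eps\sqrt d$.
\end{description}

\begin{theorem}
\label{thm:main}
 For $\alpha,\eta\in(0,1)$ there are parameters and a constant $C_*$, depending only on
 $(\alpha,\eta)$, such that the following holds for all $d\geq2$, $m\geq1$ and $\phi$. The test
 has type-I error at most $\alpha$ whenever $\pnu=\pde$. Against every pair satisfying
 Assumption~\ref{ass}, its power is at least
 \[
  \pi_{d-1}\big(2m\,\Delta_{C_*d/m}\big)-\eta .
 \]
 When $m<C_*$, the test is understood to reject with probability $\alpha$ regardless of the data.
\end{theorem}

The proof is in Appendix 2. Step 2 rejects unless the signal $\sum_{i\in I_j}u_i^2$ decays like
$16^{-j}$. The number of discarded points grows only like $8^j$. Hence the discarded total
variation is a convergent geometric series, and what remains is regular enough for Step 3. For
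rational features the test runs in polynomial time, given $Q_{d-1}$ and the auxiliary random
variables.

\begin{remark}
 We always have $0\leq\E u^2-\Delta_s\leq2s\sup|u|$. For fixed $d$, bounded features and the local
 alternatives of \cite{kss}, the quantity $2m\Delta_{C_*d/m}$ therefore converges to the
 non-centrality parameter obtained there.
\end{remark}

\section{Optimality and the choice of $f$-divergence}
\label{sec:opt}
For lower bounds we take $\mathcal X=\Real^{d-1}$ and $\phi(x)=(1,x)$. For $0<q\leq1$ and $0<a<1$,
a \emph{$(q,a)$-alternative} is a pair in the model \eqref{eqn:exp} for which $u$ takes the values
$a,-a,0$ with probabilities $q/2,q/2,1-q$. Let $\Pi(q,a)$ be the supremum, over all tests of level
$\alpha$, of the infimum of the power over these pairs.

\begin{theorem}
\label{thm:lower}
 The following bounds hold.
 \begin{description}
  \item[{\rm(a)}] $\Pi(q,a)\leq\alpha+2mq/(d-1)$.
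  \item[{\rm(b)}] $\Pi(q,a)\leq\alpha+\big(\exp\{2(mqa^2)^2/(d-1)\}-1\big)^{1/2}$.
  \item[{\rm(c)}] If $d\to\infty$, $m/d^{3/2}\to\infty$ and $2ma^2/\sqrt{2d}\to\mu\in(0,\infty)$,
   then $\limsup\Pi(1,a)\leq\Phi(\mu-z_\alpha)$.
 \end{description}
\end{theorem}

The proof is in Appendix 3. Part (a) hides the signal in a nearly degenerate direction, an
obstruction known in linear regression \cite{kong}. Parts (b) and (c) use the sign mixtures of
Ingster and Paninski \cite{ingster,paninski}.

These bounds show that Theorem~\ref{thm:main} is sharp in two respects. First, the central limit
theorem gives
\begin{align}
 \pi_{d-1}(\lambda)\to\Phi(\mu-z_\alpha)\quad\text{when }d\to\infty\text{ and }
 \lambda/\sqrt{2d}\to\mu .
 \label{eqn:clt}
\end{align}
In the setting of (c) we have $\Delta_{C_*d/m}=(a-C_*d/m)_+^2\sim a^2$, so the power function
cannot be improved. Second, take $q=cd/m$ with $c$ small, $a=1/2$ and $s=q/4$. Then
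$2m\Delta_s=cd/8$ and $\pi_{d-1}(2m\Delta_s)\to1$, whereas $\Pi(q,a)\leq\alpha+4c$ by (a). So
trimming of order $d/m$ is necessary.

We now turn to a general convex $f:(0,\infty)\to\Real$ with $f(1)=0$. Subtracting a multiple of
$r-1$, we assume $f\geq0$. Define
\begin{align*}
 g(a)&=\frac{1-a}2f\Big(\frac{1+a}{1-a}\Big)+\frac{1+a}2f\Big(\frac{1-a}{1+a}\Big)
 \qquad(0\leq a<1),\\
 \Psi_f(t)&=\sup\{q\,g(a):\ 0\leq q\leq1,\ 0\leq a<1,\ qa^2\leq t\}.
\end{align*}
The function $g$ is convex and non-decreasing, with $g(0)=0$ and limit
$g(1)=f(0+)+\lim_{r\to\infty}f(r)/r$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{minimax
separation} $\eps_f^*(m,d)$ is the infimum of those $\eps$ for which some test of level $\alpha$
has power at least $1-\beta$ against all pairs in \eqref{eqn:exp} with $D_f\geq\eps$.

\begin{theorem}
\label{thm:allf}
 If $g(1)=\infty$, then $\eps_f^*(m,d)=\infty$ for all $m\geq1$ and $d\geq2$. Suppose that
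 $g(1)<\infty$.
 \begin{description}
  \item[{\rm(a)}] For $m\geq d\geq2$,
   \[
    \eps_f^*(m,d)\asymp g(1)\,\frac dm+\Psi_f\Big(\frac{\sqrt d}m\Big),
   \]
   with constants depending only on $(\alpha,\beta)$. The test of Theorem~\ref{thm:main} with
   $\eta=\beta/2$ attains the upper bound for all $f$ simultaneously, for every $\phi$, and under
   Assumption~\ref{ass} alone.
  \item[{\rm(b)}] Let $f$ be fixed, with $f(r)=rf(1/r)$ and $t\mapsto g(\sqrt t)$ concave. Put
   $a_*=\{(z_\alpha+z_\beta)\sqrt{d/2}\,/m\}^{1/2}$. If $m\geq d\to\infty$ and
   $g(a_*)m/d\to\infty$, then $\eps_f^*(m,d)/g(a_*)\to1$.
 \end{description}
\end{theorem}
\begin{proof}
 Here $c$ and $C$ depend only on $(\alpha,\beta)$. We have $D_f=\E[(1-u)f(\frac{1+u}{1-u})]$, with
 the integrand extended by continuity to $u=\pm1$. Therefore $D_f\leq2\E g(|u|)$ in general,
 $D_f=\E g(|u|)$ if $f(r)=rf(1/r)$, and $D_f=qg(a)$ for a $(q,a)$-alternative. Replacing $q$ by
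 $q/k$ shows that $\Psi_f(kt)\leq k\Psi_f(t)$ for $k\geq1$.

 Apply Theorem~\ref{thm:lower}(a) with $q=\min\{1,cd/m\}$ and let $a\uparrow1$. This gives
 $\eps_f^*\geq qg(1)$, and in particular the first assertion. Theorem~\ref{thm:lower}(b) gives
 $\eps_f^*\geq\Psi_f(c\sqrt d/m)\geq c\Psi_f(\sqrt d/m)$. The lower bound in (a) follows.

 For the upper bound put $s=C_*d/m$ and $\tilde u=\min\{|u|,b_s,1/2\}$, so that
 $\E\tilde u^2\leq\Delta_s$. Since $(x-1/2)_+\leq x^2/2$, we have
 $\E(|u|-\tilde u)\leq s+\Delta_s/2$. Convexity and $\tilde u\leq1/2$ give
 $g(|u|)\leq g(\tilde u)+2g(1)(|u|-\tilde u)$. Hence
 \begin{align}
  \E g(|u|)\leq\E g(\tilde u)+g(1)(2s+\Delta_s). \label{eqn:split}
 \end{align}
 By Chebyshev's inequality, $\pi_{d-1}(\lambda)\geq1-\beta/2$ for $\lambda\geq C\sqrt d$. So if the
 power is less than $1-\beta$, then $\Delta_s\leq t:=C\sqrt d/m$. The definition of $\Psi_f$ gives
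 $g(a)\leq(1+a^2/t)\Psi_f(t)$ for all $a<1$, whence $\E g(\tilde u)\leq2\Psi_f(t)$. Now
 \eqref{eqn:split} proves (a).

 In (b), the inequality $g(a_*)\leq g(1)a_*$ forces $m/d^{3/2}\to\infty$. Fix $0<\kappa<1$.
 Theorem~\ref{thm:lower}(c) with $a^2=(1-\kappa)a_*^2$, together with concavity, gives
 $\eps_f^*\geq g(a)\geq(1-\kappa)g(a_*)$ eventually. Conversely, choose $\eta$ small in
 Theorem~\ref{thm:main}. By \eqref{eqn:clt}, the power is eventually at least $1-\beta$ whenever
 $\Delta_s\geq(1+\kappa)a_*^2$. For all other pairs, \eqref{eqn:split} and Jensen's inequality give
 $D_f\leq(1+\kappa)g(a_*)+O(d/m)$. Let $\kappa\downarrow0$.
\end{proof}

\begin{example}[total variation]
 For $f(r)=|r-1|/2$ we have $g(a)=a$ and $\Psi_f(t)=\sqrt t$ for $t\leq1$. The number of
 observations needed to detect a small total variation $\eps$ is therefore of order
 \[
  \frac{\sqrt d}{\eps^2}+\frac d\eps ,
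 \]
 whereas VC theory gives $d/\eps^2$. If $d\to\infty$ and $m\gg d^{3/2}$, then
 $\eps_f^*\sim(z_\alpha+z_\beta)^{1/2}(d/2)^{1/4}m^{-1/2}$. If $d\leq m\ll d^{3/2}$, this formula
 fails even in order, since the term $d/m$ dominates.
\end{example}

\begin{example}[smooth divergences]
 For mutual information, the squared Hellinger distance and the triangular discrimination,
 $g(a)\asymp a^2$. Their minimax separation has order $d/m$, although the local chi-square theory
 suggests $\sqrt d/m$. For the Kullback--Leibler and Pearson divergences $g(1)=\infty$, so no
 value of the divergence is uniformly detectable at any sample size.
\end{example}

\section{Conclusion}
\label{sec:concl}
The classical power function of the homogeneity test can be attained without any regularity of the
underlying distribution, at an unavoidable cost of order $d/m$ in total variation. As a measure of
separation, the choice of $f$ affects the rate through $g(1)$ and $\Psi_f$ only. For constructing
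the test, the triangular discrimination suffices for every $f$.

By discarding observations, Theorem~\ref{thm:allf}(a) extends to unequal sample sizes with bounded
ratio. We have not determined the exact constant of the term $d/m$. The constants in our test are
large and have not been optimized, and we have made no numerical study of it.

\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{thm:null}}
We use three standard facts.
\begin{description}
 \item[{\rm(F1)}] If $F$ is convex and $B$-Lipschitz and $y$ is a vector of independent signs, then
  $\Pr\{F(y)>\E F(y)+t\}\leq e^{-t^2/(8B^2)}$ \cite[Theorem 6.10]{blm}.
 \item[{\rm(F2)}] Let a family of subsets $A$ of a finite set $D$ have VC dimension at most $k$,
  and let $g_i$ be independent standard normal variables. Then
  $\E\sup_A\sum_{i\in A}g_i\leq C\sqrt{k|D|}$. The positivity sets of a $k$-dimensional space of
  functions form such a family \cite[Sections 2.2 and 2.6]{vw}.
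 \item[{\rm(F3)}] Let $Z$ be a centred Gaussian vector and $\mathcal K$ a symmetric convex set. For
  a symmetric slab $\mathcal S$,
  $\Pr\{Z\in\mathcal K\cap\mathcal S\}\geq\Pr\{Z\in\mathcal K\}\Pr\{Z\in\mathcal S\}$. This is the
  Khatri--\v Sid\'ak inequality, a special case of \cite{royen}. If $Z\sim N(0,M^+)$, where $M^+$
  is the pseudo-inverse, and $e$ is in the range of $M$, then
  $\Pr\{Z-e\in\mathcal K\}\geq\exp(-e^TMe/2)\Pr\{Z\in\mathcal K\}$, by a change of variables and
  symmetry.
\end{description}
Assume $\delta\leq1/8$. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$, let $P^\perp$ be the projection onto
$U^\perp$, and put
\[
 \mathcal E=\{e\in U:\|\psi(e)\|^2\leq\tau\},\qquad T(e)=\{i:|e_i|>1\},\qquad
 X=\sup_{e\in\mathcal E}\ip y{P^\perp\psi(e)} .
\]
For $D\subset I$, let $X_D$ be the same supremum restricted to those $e$ with $T(e)\subset D$. We
first bound $X_D$, and then cover the sets $T(e)$ by a random $D$.

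\begin{lemma}
\label{lem:fixed}
 If $|D|\leq s$, then $\E X_D\leq C(\delta^{1/6}\sqrt{s\tau}+\delta^{1/3}s)$.
\end{lemma}
\begin{proof}
 The quadratic form $\|e\one_D\|^2$ on $U$ has trace $\sum_{i\in D}h_i\leq\delta s$. Let $U'$ be
 spanned by its eigenvectors with eigenvalue above $\delta^{1/3}$, so that
 $k:=\dim U'\leq\delta^{2/3}s$. Take $e\in\mathcal E$ with $T(e)\subset D$, and write $e=e'+e''$
 with $e'\in U'$ and $e''\perp U'$. The two parts remain orthogonal after restriction to $D$, and
 hence after restriction to $D^c$. Since $\|e\one_{D^c}\|^2\leq\tau$,
 \[
  \|e'\one_{D^c}\|^2\leq\tau,\qquad
  \|e''\one_D\|^2\leq\frac{\delta^{1/3}}{1-\delta^{1/3}}\|e''\one_{D^c}\|^2\leq2\delta^{1/3}\tau .
 \]
 We have $P^\perp\psi(e)=P^\perp a$ for
 \[
  a=\psi(e)-e''=\psi(e')\one_D+e'\one_{D^c}+\{\psi(e)-\psi(e')-e''\}\one_D .
 \]
 Let $g$ be a standard normal vector. Apply Jensen's inequality first to the magnitudes $|g_i|$,
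 and then to $Pg$, which is centred and independent of $P^\perp g$. This gives
 \[
  \E X_D\leq\sqrt{\pi/2}\;\E\sup_a\ip{P^\perp g}a\leq\sqrt{\pi/2}\;\E\sup_a\ip ga .
 \]
 We bound the three parts of $a$ separately. The first vanishes if $k=0$. Otherwise the identity
 $\psi(x)=\int_{-1}^1\one\{x>t\}\,dt-1$ and (F2) bound its contribution by
 $C\sqrt{(k+1)s}\leq C\delta^{1/3}s$. The second lies in a ball of radius $\sqrt\tau$ and dimension
 at most $k$, so it contributes at most $\sqrt{k\tau}$. The third is supported on $D$ and has norm
 at most $2\|e''\one_D\|$, so it contributes at most $3\delta^{1/6}\sqrt{s\tau}$.
\end{proof}

The next argument is in the spirit of the random-sampling method of Clarkson and Shor
\cite{clarkson}. Its leave-one-out step follows \cite[Theorem 1]{cohen}.

\begin{lemma}
\label{lem:cover}
 There are an absolute constant $C_1$ and a random set $D\subset I$ such that, for every
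 $e\in\mathcal E$,
 \[
  \Pr\{T(e)\subset D,\ |D|\leq C_1(\tau+d\delta)\}\geq\tfrac14\exp(-\tau/1024).
 \]
\end{lemma}
\begin{proof}
 Let $a_i\in U$ be the $i$th column of $P$. Then $e_i=\ip{a_i}e$, $\|a_i\|^2=h_i$, and
 $\sum_ia_ia_i^T$ is the identity on $U$. All matrices below act on $U$. Put
 $\rho=1/(12\cdot1024)$. Let $R$ contain each index independently with probability $\rho$, and let
 $M=\sum_{i\in R}a_ia_i^T$. Define $\sigma_i=a_i^TM^+a_i$ if $a_i$ is in the range of $M$, and
 $\sigma_i=\infty$ otherwise. Given $R$, draw $Z\sim N(0,M^+)$ and set
 \[
  J=\{i:\sigma_i\leq\rho\},\qquad D=J^c\cup\{i\in J:|\ip{a_i}Z|>1/2\}.
 \]

 Fix $e\in\mathcal E$ and write $T=T(e)$, so $|T|\leq\tau$. The event $R\cap T=\emptyset$ has
 probability at least $\exp(-2\rho\tau)$. We condition on it. Then $R$ samples $T^c$ at rate
 $\rho$, and $\E\|e\one_R\|^2\leq\rho\tau$. We claim that
 \begin{align}
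  \E\Gamma\leq C(\tau+d\delta),\qquad\text{where }\Gamma=\sum_i\min\{\sigma_i,1\}^2 .
  \label{eqn:Gamma}
 \end{align}
 Let $\tilde\sigma_i$ be the leverage of $a_i$ among the vectors indexed by $R\cup\{i\}$. It equals
 $\sigma_i$ if $i\in R$, and $\sigma_i/(1+\sigma_i)$ otherwise, read as $1$ when
 $\sigma_i=\infty$. Thus $\min\{\sigma_i,1\}\leq2\tilde\sigma_i$. Also $\tilde\sigma_i$ is
 independent of the event $i\in R$. Hence
 \[
  \E\Gamma\leq\tau+4\sum_{i\notin T}\E\tilde\sigma_i^2=\tau+4\rho^{-1}\E\sum_{i\in R}\sigma_i^2 .
 \]
 Let $k$ be the number of eigenvalues of $M$ below $\rho/2$. For $i\in R$, the other eigenvalues
 contribute at most $2h_i/\rho$ to $\sigma_i$. The contributions of the small eigenvalues are each
 at most $1$, and their sum over $i\in R$ is at most $k$. Therefore
 $\sum_{i\in R}\sigma_i^2\leq8\rho^{-2}d\delta+2k$. In the Frobenius norm,
 \[
  \frac{\rho^2}4\E k\leq\E\|M-\rho\,\mathrm{Id}\|_F^2
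  \leq\Big\|\sum_{i\in T}a_ia_i^T\Big\|_F^2+\sum_ih_i^2\leq\delta\tau+d\delta ,
 \]
 because $\sum_{i\in T}a_ia_i^T$ has eigenvalues in $[0,1]$ and trace at most $\delta\tau$. This
 proves \eqref{eqn:Gamma}.

 By Markov's inequality, with conditional probability at least $1/2$ we have both
 $\|e\one_R\|^2\leq4\rho\tau$ and $\Gamma\leq C(\tau+d\delta)$. Fix such an $R$. Let $\bar e$ be
 the projection of $e$ onto the range of $M$. Then $\ip{a_i}{\bar e}=e_i$ for $i\in J$, and
 $\bar e^TM\bar e\leq4\rho\tau$. Consider the symmetric convex set
 \[
  \mathcal K=\Big\{z:\ \sum_{i\in J}\ip{a_i}z^4\leq6\Gamma,\quad
  |\ip{a_i}z|\leq1/2\ \text{ for all }i\in T\cap J\Big\}.
 \]
 For $i\in J$, the variable $\ip{a_i}Z$ has variance $\sigma_i\leq\rho$. So $Z$ satisfies the first
 constraint with probability at least $1/2$, and each of the others with probability at least
 $1-4\rho\geq\exp(-8\rho)$. By (F3), $\Pr\{Z-\bar e\in\mathcal K\}\geq\frac12\exp(-10\rho\tau)$.

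 On this event $T\subset D$. Moreover, each $i\in D\cap J$ has $|e_i|>1/4$ or
 $|\ip{a_i}{Z-\bar e}|>1/4$. Hence $|D|\leq\rho^{-2}\Gamma+16\tau+6\cdot4^4\Gamma$. The product of
 the three probabilities is at least $\frac14\exp(-12\rho\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
 Let $s=C_1(\tau+d\delta)$. Then $\delta^{1/3}s\leq C_1(c_0^{1/3}+C_0^{-1})\tau$. For $c_0$ small
 and $C_0$ large, Lemma~\ref{lem:fixed} gives $\E X_D\leq\tau/8$ for every fixed $D$ with
 $|D|\leq s$. The function $X_D$ is convex and $\sqrt\tau$-Lipschitz in $y$, so
 $\Pr\{X_D>\tau/4\}\leq\exp(-\tau/512)$ by (F1).

 Now take $D$ from Lemma~\ref{lem:cover}, independently of $y$. If $X(y)>\tau/4$, apply that lemma
 to a vector $e$ witnessing this inequality. The event $\{|D|\leq s,\ X_D(y)>\tau/4\}$ then has
 probability at least $\frac14\exp(-\tau/1024)$ over $D$. Fubini's theorem yields
 \begin{align}
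  \Pr\{X>\tau/4\}\leq4\exp(-\tau/1024). \label{eqn:X}
 \end{align}
 Put $\widehat y=Py$ and $B=\sum_i\widehat y_i^{\,2}\one\{|\widehat y_i|>1/2\}$. Since
 $\E\widehat y_i^{\,6}\leq15h_i^3$, we have $\E B\leq240d\delta^2$. By \eqref{eqn:X} and Markov's
 inequality, it suffices to show that $G\leq\|\widehat y\|^2+\tau$ when $X\leq\tau/4$ and
 $B<\tau/4$.

 For all real $b$ and $x$,
 \begin{align}
  \gamma(b+x)\leq\gamma_0(b+\psi(x))+\psi(x)^2/4+b^2\one\{|b|>1/2\}. \label{eqn:point}
 \end{align}
 Indeed, for $|x|\leq1$ the quantity $(|b+x|-1)_+$ is at most $|b|$, and is at most $|b||x|$ if
 $|b|\leq1$. The case $x<-1$ follows from the case $x=-1$ by monotonicity. For $x>1$, use
 $\gamma\leq1=\gamma_0(b+1)+b^2$.

 The function $F(e)=\sum_i\gamma(y_i(\widehat y_i+e_i))-\|\widehat y\|^2$ is concave on $U$, with
 $F(0)\geq0$ and $\sup F=G-\|\widehat y\|^2$. Summing \eqref{eqn:point} gives
 \[
  F(e)\leq2\ip y{P^\perp\psi(e)}-\tfrac34\|\psi(e)\|^2+B .
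 \]
 Thus $F\leq\tau$ on $\mathcal E$, and $F(e)<0$ when $\|\psi(e)\|^2=\tau$. If $e\notin\mathcal E$,
 the open segment from $0$ to $e$ contains a point of the latter kind, so $F(e)<0$ by concavity.
 Hence $\sup F\leq\tau$.
\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{thm:main}}
The first two lemmas are conditional on $x_1,\ldots,x_n$.

\begin{lemma}
\label{lem:screen}
 For $0<\eta'<1$ there are $\delta_0$, $K$ and $K_1\geq1$, depending only on $\eta'$, with the
 following properties. If $u=0$, Step 2 rejects with probability at most $\eta'$. If
 \eqref{eqn:uv} holds at every $x_i$, then either Step 2 rejects with probability at least
 $1-\eta'$, or
 \begin{align}
  \sum_{i\notin I_{L+1}}|u_i|\leq K_1d\qquad\text{and}\qquad
  \sum_{i\in I_{L+1}}u_i^2\leq K_1\sqrt d . \label{eqn:weak}
 \end{align}
\end{lemma}
\begin{proof}
 Take $a=\eta'/32$, $\delta_0\leq\min\{c_0,a/256\}$ and $K\geq\max\{C_0,1\}$. Then
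 $\tau_j\geq C_0d\delta_j^{4/3}$ and $\tau_j\geq K\sqrt d\,16^{L-j}$. By Theorem~\ref{thm:null}
 and \eqref{eqn:var}, the null probability of rejection is at most
 \[
  \sum_{j=0}^L\big(2d/\tau_j^2+C_0e^{-c_0\tau_j}+C_04^{-j}/K\big)\leq C/K .
 \]
 This is at most $\eta'$ for large $K$.

 Put $t_j=\sum_{i\in I_j}u_i^2$ and let $K'\geq4/\delta_0$. Suppose that $t_{j+1}>K'\tau_j$ for some
 $j\leq L$, and take the first such $j$. If $j=0$, then $t_0\leq t_1+4d/\delta_0\leq2t_1$. If
 $j\geq1$, then $t_j\leq K'\tau_{j-1}\leq16t_{j+1}$. So Theorem~\ref{thm:alt} applies to $U_j$, with
 $t=t_j\geq K'\tau_j\geq K'\sqrt d$. For $K'$ large in terms of $a$, it shows that Step 2 rejects
 with probability at least $1-\eta'$.

 Otherwise $t_{j+1}\leq K'\tau_j$ for all $j\leq L$. In particular $t_{L+1}\leq16KK'\sqrt d$. The
 sum of $|u_i|$ over $I_0\setminus I_1$ is at most $4d/\delta_0$. For $1\leq j\leq L$, the
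 Cauchy--Schwarz inequality gives
 \[
  \sum_{i\in I_j\setminus I_{j+1}}|u_i|\leq\Big(\frac{4d}{\delta_j}K'\tau_{j-1}\Big)^{1/2}
  =8\,(KK'/\delta_0)^{1/2}\,2^{-j/2}\,d .
 \]
 Summing over $j$ proves \eqref{eqn:weak}.
\end{proof}

We need two properties of the chi-square law, uniformly in $d\geq2$, $x\in\Real$,
$\lambda,\lambda'\geq0$ and $0<\eps\leq1$:
\begin{align}
 \Pr\{x\leq\chi^2_{d-1}(\lambda)\leq x+\eps\sqrt d\}\leq C\sqrt\eps,\qquad
 |\pi_{d-1}(\lambda)-\pi_{d-1}(\lambda')|\leq C|\lambda-\lambda'|/\sqrt d .
 \label{eqn:chi}
\end{align}
To see these, write $\chi^2_k(\lambda)=\chi_1^2(\lambda)+\chi^2_{k-1}$ with independent terms. For
$k\geq3$ the density is thus at most $C/\sqrt k$. This gives the first bound for $d\geq4$. For
$d\leq3$, note that $\chi_1^2(\lambda)$ gives mass at most $C\sqrt t$ to an interval of length $t$.
The second bound holds because $\pi_k'(\lambda)$ is the density of $\chi^2_{k+2}(\lambda)$ at $Q_k$.

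\begin{lemma}
\label{lem:chi}
 Suppose that $\sum_{i\in I_{L+1}}u_i^2\leq K_1\sqrt d$. If $\zeta$ is small enough in terms of
 $K_1$ and $\eta'$, then the Kolmogorov distance between $\|P^0y\|^2+W$ and
 $\chi^2_{d-1}(\|P^0u\|^2)$ is at most $\eta'$.
\end{lemma}
\begin{proof}
 We use Lindeberg's method. Here vectors are indexed by $I_{L+1}$, and
 $h_i=P^0_{ii}\leq\zeta/\sqrt d$. Replace the $y_i$ one at a time by $u_i+g_i$, with $g_i$
 independent standard normal. The final statistic has exactly the stated chi-square law.

 At step $i$, let $Z$ be the image under $P^0$ of the current vector with its $i$th coordinate set
 to $u_i$. The variable $Z_i$ has mean $(P^0u)_i$, of modulus at most $\sqrt{h_i}\|u\|$, and fourth
 central moment at most $Ch_i^2$. Thus $\E|Z_i|^3\leq C(K_1h_i\sqrt d)^{3/2}$. Let $F$ have its
 first three derivatives bounded by $B$, and put
 \[
  H(x)=F\big((\|Z\|^2+2xZ_i+h_ix^2+W)/\sqrt d\big).
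 \]
 Differentiation gives
 \[
  \E|H''(0)|\leq CBK_1h_i/\sqrt d,\qquad
  \E\sup_{|x'|\leq|x|}|H'''(x')|\leq CB(K_1h_i/\sqrt d)^{3/2}(1+|x|^3).
 \]
 The variables $y_i-u_i$ and $g_i$ are centred and independent of $H$, and their variances differ
 by $u_i^2$. By Taylor's formula, the total change in the expectation is at most
 \[
  CB\sum_i\big\{K_1h_iu_i^2/\sqrt d+(K_1h_i/\sqrt d)^{3/2}\big\}\leq CBK_1^2\sqrt\zeta .
 \]
 Now approximate indicators of half-lines from above and below by such functions $F$, and use the
 first bound in \eqref{eqn:chi}.
\end{proof}

The last lemma passes from the sample to the population.

\begin{lemma}
\label{lem:transfer}
 Let $s>0$ and $0<\eps'\leq1/2$. With probability at least $1-1/(\eps'^2ns)$, every set
 $H\subset I_0$ with $\sum_{i\in H}|u_i|\leq ns/2$ satisfies
 $\sum_{i\notin H}u_i^2\geq(1-\eps')n\Delta_s$.
\end{lemma}
\begin{proof}
 We may assume $b=b_s>0$, so that $\E(|u|-b)_+=s$. Let $Z_i=u_i^2-(|u_i|-b)_+^2$. Then
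 $0\leq Z_i\leq\min\{u_i^2,2b|u_i|\}$ and $\E Z_i=\Delta_s+2bs$. Hence
 $\operatorname{Var}Z_i\leq2b\,\E Z_i\leq(\E Z_i)^2/s$. By Chebyshev's inequality, with the stated
 probability,
 \[
  \sum_iZ_i\geq(1-\eps')n(\Delta_s+2bs)\geq(1-\eps')n\Delta_s+bns .
 \]
 Any set $H$ as in the statement contributes at most $bns$ to this sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 \emph{Parameters and level.} Choose $\eps$ small in terms of $\eta$. The probability
 $\Pr\{Q_{d-1}<\chi^2_{d-1}\leq Q_{d-1}+\eps\sqrt d\}$ is positive for each $d$ and has a positive
 limit as $d\to\infty$. Choose $\eta'\leq\eta/10$ so that it is at least $2\eta'$ for all $d$.
 Take $\delta_0,K,K_1$ from Lemma~\ref{lem:screen}. Put $\kappa^2=\eps/K_1$, and choose
 $\zeta<\kappa^2/(4K_1)$ as in Lemma~\ref{lem:chi}. These two lemmas bound the type-I error by
 $\eta'+(\alpha-2\eta')+\eta'=\alpha$.

 Choose $\eps'\leq1/2$ with $(1-\eps')^{-2}\leq1+\eps/K_1$, and put $s=C_*d/m$. The constants
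 $K_2,\ldots,K_5$ below depend only on the parameters already chosen, and $C_*$ is chosen last. If
 $m<C_*$, then $s>1$ and $\Delta_s=0$, and the assertion is trivial. So we may assume that
 $n\geq2m(1-\eps')$ and $2m^{-1/3}\leq\eta'$. Note that $ns\geq C_*d$.

 \emph{A good event for the points.} For large $C_*$, the conclusion of Lemma~\ref{lem:transfer}
 fails with probability at most $\eta'$. By Chebyshev's inequality, $\E u=0$ and $|u|\leq1$, the
 same is true of each of the inequalities
 \begin{align}
  \Big(\sum_{i=1}^nu_i\Big)^2\leq n\E u^2/\eta',\qquad n\E u^2\leq2\sum_{i=1}^nu_i^2+4/\eta' .
  \label{eqn:mean}
 \end{align}
 Fix points for which all three statements hold. By Lemma~\ref{lem:screen}, the conditional power
 is at least $1-\eta'$ unless \eqref{eqn:weak} holds. Assume \eqref{eqn:weak}. We shall prove that
 \begin{align}
  \|P^0u\|^2\geq2m\Delta_s-3\eps\sqrt d . \label{eqn:ncp}
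 \end{align}

 \emph{The signal in $U_{L+1}$.} Let $P$ be the projection onto $U_{L+1}$, and put $w=\omega v$. We
 claim that $\|w\|_\infty\leq\kappa$. Otherwise $w'=\kappa w/\|w\|_\infty$ satisfies
 $\|w'\|^2\geq\kappa^2/\delta_{L+1}>4K_1\sqrt d$ by the leverage bound. But
 $|w_i'|\leq\min\{|v_i|,1\}\leq2|u_i|$, which contradicts \eqref{eqn:weak}.

 It follows that $|w_i|\leq2|u_i|$, so $2u_iw_i-w_i^2\geq0$ for all $i\in I_{L+1}$. For
 $i\in I_{L+2}$ we have $w_i=v_i$, and \eqref{eqn:uv} gives
 $2u_iw_i-w_i^2=u_i^2-(u_i-v_i)^2\geq(1-\kappa^2)u_i^2$. With
 $t_*=\sum_{i\in I_{L+2}}u_i^2\leq K_1\sqrt d$, we obtain
 \begin{align}
  \|Pu\|^2\geq2\ip uw-\|w\|^2\geq t_*-\eps\sqrt d . \label{eqn:Pu}
 \end{align}

 \emph{The intercept and the trimming.} By Lemma~\ref{lem:weights}, \eqref{eqn:weak} and the
 Cauchy--Schwarz inequality,
 \[
  n-|I_{L+2}|\leq K_2d^{3/2},\qquad\sum_{i\notin I_{L+2}}|u_i|\leq K_2d .
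 \]
 Since $\sum_{i=1}^nu_i^2\leq2K_1d$, the inequalities \eqref{eqn:mean} give
 $|\ip u\omega|\leq|\sum_{i=1}^nu_i|+K_2d\leq K_3d$. Let $K_4=\max\{2K_2,2K_3^2/\eps\}$.

 If $n\geq K_4d^{3/2}$, then $\|\omega\|^2\geq n/2$, and so
 \[
  \|Pu\|^2-\|P^0u\|^2=\ip u\omega^2/\|\omega\|^2\leq\eps\sqrt d .
 \]
 For $C_*\geq2K_2$, Lemma~\ref{lem:transfer} with $H=I_0\setminus I_{L+2}$ gives
 $2m\Delta_s\leq(1-\eps')^{-2}t_*\leq t_*+\eps\sqrt d$. Together with \eqref{eqn:Pu}, this proves
 \eqref{eqn:ncp}.

 If $n<K_4d^{3/2}$, then $\sum_{i=1}^n|u_i|\leq K_1d+(nK_1\sqrt d)^{1/2}\leq K_5d$. For
 $C_*\geq2K_5$, Lemma~\ref{lem:transfer} with $H=I_0$ gives $\Delta_s=0$. So \eqref{eqn:ncp} holds
 in this case too.

 \emph{The power.} By Lemma~\ref{lem:chi}, \eqref{eqn:chi} and \eqref{eqn:ncp}, Step 3 rejects with
 conditional probability at least $\pi_{d-1}(2m\Delta_s)-C\sqrt\eps-\eta'$. Allowing for the three
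 exceptional events and for running out of observations, the power is at least
 $\pi_{d-1}(2m\Delta_s)-C\sqrt\eps-5\eta'$. Here $C$ is absolute, so the initial choice of $\eps$
 can ensure $C\sqrt\eps\leq\eta/2$.
\end{proof}

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
 (a) Let $k=d-2$ and $b\in\Real^k$. An observation is $0$ with probability $1-q$. Otherwise it is
 $(z,\,b^Tz+\xi)$, where $z$ is standard normal in $\Real^k$ and $\xi=\pm1$ is independent of $z$.
 Give $\xi$ mean $a$ under $\pnu$ and mean $-a$ under $\pde$. Then
 $\log r(x)=2\operatorname{artanh}(a)\,(-b^T,1)x$, so this is a $(q,a)$-alternative. Giving $\xi$
 mean $0$ in both samples yields a null distribution. Under both hypotheses, let the coordinates
 of $b$ be independent $N(0,\sigma^2)$ variables.

 The positions of the $N$ non-zero observations, and the $N\times k$ matrix $Z$ of their first
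 coordinates, have the same law under both mixtures. If $N\leq k$, then $Z$ has full row rank almost
 surely. Given $Z$ and the vector of signs $\xi$, the last coordinates are normal with mean $\xi$
 and covariance $\sigma^2ZZ^T$. As $\sigma\to\infty$, the total variation distance from this law to
 its centred version tends to zero. By dominated convergence, the upper limit of the distance
 between the two mixtures is at most $\Pr\{N\geq d-1\}\leq2mq/(d-1)$.

 (b) Now let $k=d-1$ and $\sigma\in\{-1,1\}^k$. An observation is $0$ with probability $1-q$.
 Otherwise it is $\xi$ times the $j$th unit vector, where $j$ is uniform, and $\xi=\pm1$ has mean
 $a\sigma_j$ under $\pnu$ and $-a\sigma_j$ under $\pde$. Here
 $\log r(x)=2\operatorname{artanh}(a)\,\sigma^Tx$, and $p$ does not depend on $\sigma$. Let
 $\mathcal L$ be the likelihood ratio of the uniform mixture over $\sigma$ with respect to
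 $\pnu=\pde=p$. For independent uniform $\sigma$ and $\sigma'$,
 \[
  \E\mathcal L^2=\E\big(1+qa^2\sigma^T\sigma'/k\big)^{2m}\leq\cosh(2mqa^2/k)^k
  \leq\exp\{2(mqa^2)^2/k\}.
 \]
 The average power of a test of level $\alpha$ is at most $\alpha+(\E\mathcal L^2-1)^{1/2}$.

 (c) Use the mixture of (b) with $q=1$, and let $N=\lceil(1+d^{-1/8})2m/k\rceil$. Eventually
 $2m/k\geq\sqrt d$. By the Chernoff bound, with probability tending to one no index $j$ is drawn
 more than $N$ times. Up to an error $o(1)$ in total variation, the data can therefore be simulated
 from independent signs $\xi_{j1},\ldots,\xi_{jN}$, $1\leq j\leq k$, which have mean $a\sigma_j$
 under the alternative and mean $0$ under the null. The likelihood ratio of this larger experiment
 is $\prod_j(1+Y_j)$, where
 \[
  Y_j=\sum_{\substack{S\subset\{1,\ldots,N\}\\ |S|\geq2\text{ even}}}a^{|S|}\prod_{i\in S}\xi_{ji}.
 \]
 Under the null the $Y_j$ are i.i.d.\ and centred. Since $N\to\infty$ and $Na^2\sim\mu\sqrt{2/k}$,
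 \[
  \E Y_j^2=\tfrac12\{(1+a^2)^N+(1-a^2)^N\}-1\sim\mu^2/k .
 \]
 Bonami's inequality \cite[Chapter 9]{odonnell} states that $(\E Y^4)^{1/2}\leq\sum_S3^{|S|}c_S^2$
 for $Y=\sum_Sc_S\prod_{i\in S}\xi_i$. It gives $(\E Y_j^4)^{1/2}\leq\cosh(3Na^2)-1=O(1/k)$. Hence
 $\max_j|Y_j|\to0$ and $\sum_jY_j^2\to\mu^2$ in probability, and $\sum_jY_j$ converges in law to a
 centred normal variable with variance $\mu^2$, by Lyapunov's theorem. The log-likelihood ratio is
 thus asymptotically normal with mean $-\mu^2/2$ and variance $\mu^2$. By the Neyman--Pearson lemma
 and Le Cam's third lemma, every test of level $\alpha+o(1)$ has average power at most
 $\Phi(\mu-z_\alpha)+o(1)$.
\end{proof}

\end{document}
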